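\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bS}{\mathbf{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\begin{document}
\title{Variance Based Triggering for Vector Systems with Packet Drops: The Exact Stability Region, and Order-Optimal Cost on a Collision Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the scheduling of several sensors that send raw measurements of a linear Gaussian process, with positive definite noise covariances, over a shared packet dropping channel. For vector systems, variance threshold policies are known to be suboptimal in general. We bound what they lose. For any memoryless channel with finitely many scheduling actions, we give an eigenvector condition that is necessary and sufficient for some schedule to keep the expected error covariance bounded. Whenever it holds, a policy with one sufficiently large threshold is stabilizing. On a collision channel, this policy polls the most reliable sensor whose prediction variance exceeds the threshold. On that channel, its best threshold also minimizes a convex combination of error and energy up to a factor that depends on the system but not on the weights. If the spectral radius exceeds one, and measurements are scalar with equal energy per delivered packet, then the factor tends to one as energy becomes expensive. If also no eigenvalue lies on the unit circle, then the policy attains the least error for each small energy budget up to a constant factor. The stability condition is extended to Markovian channels with observed state.
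\end{abstract}

\section{Introduction}
In variance based event triggered estimation, a sensor transmits only when the remote estimator has become too uncertain about that sensor's measurement \cite{TD}. The rule is cheap to implement and leaves the Kalman filter optimal. Leong, Dey and Quevedo \cite{LDQ} asked whether it is also the right rule when sensors share a lossy channel and transmissions cost energy. They obtained threshold structure for sensors that transmit local estimates. For raw measurements of a vector state, they gave a counterexample, observed that dynamic programming becomes very expensive, and left efficient scheduling as an open problem. Here we show that the rule, combined with a suitable choice among the triggered sensors, loses nothing in stability and is order-optimal in cost.

\emph{Related Work}: For a scalar state, the optimality of threshold policies for measurements was addressed in \cite{LDQ}, and was proved for the loss-free discounted problem by Dance and Silander \cite{DS}. Without packet drops, bounded error for vector systems can be achieved by variance based triggering \cite{TD} or by a modified greedy schedule \cite{JS}.

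With packet drops but no scheduling, the existence of a critical loss probability was shown in \cite{Sin}, and its value was found for non-degenerate systems in \cite{MS}. Park and Sahai \cite{PS} determined it in general through their notion of eigenvalue cycles, and stated an extension to parallel erasure channels. Marelli et al.\ \cite{Mar} treated random measurement equations, which cover periodic and random schedules. These results test a given random sequence of measurements. They do not optimize over schedules that react to the losses.

The closest work on such schedules is by Hmedi, Carroll and Arapostathis \cite{HCA}. They develop the average cost theory under the hypothesis that a stabilizing schedule exists. They also show that the stabilizable loss rates are bounded by a critical surface, which they identify for independent one-dimensional systems. For sensors with local processing, exact stability conditions are known in several settings, including two sensors with separate erasure links \cite{GMB} and independent processes that share Markov channels \cite{Liu}. To our knowledge, for coupled systems with raw measurements, neither the stability region nor a threshold policy attaining it was known.

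\emph{Summary of Contributions}: The noise covariances are assumed positive definite. The system and measurement matrices are arbitrary.
\begin{itemize}
\item For memoryless channels, including those on which several sensors may transmit together, a stabilizing schedule exists if and only if an explicit number $\kappa$ is less than one. In that case, the threshold policy is stabilizing for every sufficiently large threshold (Theorems \ref{thm:converse} and \ref{thm:stable}). For one sensor, this gives a short proof of the formula in \cite{PS}.
\item On the collision channel of \cite{LDQ}, with $\kappa<1$, we bound the least error at a small energy budget. The threshold policy attains it up to a constant factor in two cases: systems with spectral radius one, and unstable systems with no eigenvalue on the unit circle, scalar measurements and equal energy per delivered packet (Theorem \ref{thm:tradeoff}).
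\item On the same channel, for every system with $\kappa<1$, the best threshold solves the infinite horizon problem of \cite{LDQ} up to a system dependent factor, uniformly in the weight on energy. With spectral radius above one, scalar measurements and equal energy per delivered packet, the factor tends to one as energy becomes expensive (Theorem \ref{thm:cost}).
\item For Markovian channels whose state is observed and is unaffected by the schedule, we obtain the exact stability region. It is attained by a threshold policy with lookahead (Theorem \ref{thm:markov}).
\end{itemize}

The stability proof does not estimate how much a received packet reduces the error. Instead, it shows that with a large threshold, deliveries from triggered sensors are rare on every sample path. Between these deliveries, a large error can grow along a trajectory only if the sensors that see this trajectory are triggered and their packets keep failing to arrive.

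Section \ref{sec:model} gives the model, and Section \ref{sec:opt} the optimization problem and the necessary condition. Sections \ref{sec:stab} and \ref{sec:perf} study the stability and the cost of the threshold policy. Section \ref{sec:est} compares raw measurements with local estimates, and Section \ref{sec:markov} treats Markovian packet drops.

\section{System Model and Remote Estimation Scheme}
\label{sec:model}
The process and its $M$ sensors are described by
\begin{equation*}
x_{k+1}=Ax_k+w_k,\qquad y_{m,k}=C_mx_k+v_{m,k},
\end{equation*}
with $x_k\in\mathbb{R}^n$ and $y_{m,k}\in\mathbb{R}^{n_m}$. The vectors $x_0$, $w_k$ and $v_{m,k}$ are all independent, zero mean and Gaussian, with covariances $P_0\ge0$, $Q>0$ and $R_m>0$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\rho(\cdot)$ for the spectral radius. The letter $c$ denotes positive constants that depend only on the model, including $P_0$ and the channel. Its value may change at each occurrence.

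\subsection{Shared Channel}
Before slot $k$, the remote estimator picks an action $a_k$ from a finite set. It then receives $y_{m,k}$ for all $m$ in a random set $G_k\subseteq\{1,\dots,M\}$, and it observes $G_k$. The channel randomness is independent of $x_0$ and of the noises. Let $\mathcal{F}_k$ denote the estimator's information before slot $k$, including any randomization. A \emph{schedule} is any rule for which $a_k$ is $\mathcal{F}_k$-measurable.

Until Section \ref{sec:markov} the channel is memoryless, meaning that the law of $G_k$ given $\mathcal{F}_k$ depends only on $a_k$. For a set $S$ of sensors, define
\begin{equation}
\label{eq:q}
q(S)\triangleq\min_a\Prob(G_k\cap S=\emptyset\mid a_k=a).
\end{equation}
Then $q(\emptyset)=1$, and $q(S')\le q(S)$ whenever $S\subseteq S'$.

The main example is the \emph{collision channel} of \cite{LDQ}. Here an action polls at most one sensor. Polling sensor $m$ costs energy $E_m>0$, and its packet arrives with probability $\lambda_m\in(0,1]$. Thus $q(S)=1-\max_{m\in S}\lambda_m$ for $S\neq\emptyset$. The general model also covers multi-packet reception and losses that are correlated across sensors.

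\subsection{Remote Estimator}
Let $f(X)\triangleq AXA^T+Q$. The prediction error covariance $P_k\triangleq P_{k|k-1}$ of the Kalman filter satisfies $P_{k+1}=g_{G_k}(P_k)$, where
\begin{equation*}
g_G(X)\triangleq f(X)-AXC_G^T(C_GXC_G^T+R_G)^{-1}C_GXA^T.
\end{equation*}
Here $C_G$ stacks the $C_m$ with $m\in G$, $R_G$ is the corresponding block diagonal matrix, and $g_\emptyset=f$. The maps $g_G$ are monotone, and $Q\le g_G(X)\le f(X)$.

We call a deterministic sequence $(G_k)$ a \emph{pattern}. For a fixed pattern, $P_k$ is the conditional covariance of $x_k$ given the measurements delivered before slot $k$. Several inequalities below are proved for fixed patterns by using this interpretation. Since they are statements about the recursion, they then hold along the sample paths of a schedule.

\section{Optimization of Transmission Scheduling}
\label{sec:opt}
The average error of a schedule $\pi$ is
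\begin{equation*}
D(\pi)\triangleq\limsup_{K\to\infty}\frac1K\sum_{k=0}^{K-1}\E[\tr P_k].
\end{equation*}
On the collision channel, let $\nu_{m,k}$ indicate that sensor $m$ is polled in slot $k$. The average energy $\mathcal{E}(\pi)$ is defined like $D(\pi)$, with $\sum_m\nu_{m,k}E_m$ in place of $\tr P_k$. For $\beta\in(0,1)$, the infinite horizon version of the problem in \cite[Sec.~V]{LDQ} is to minimize
\begin{equation*}
\begin{split}
J_\beta(\pi)\triangleq\limsup_{K\to\infty}\frac1K\sum_{k=0}^{K-1}\E\Big[&\beta\tr P_k\\
&+(1-\beta)\sum_m\nu_{m,k}E_m\Big].
\end{split}
\end{equation*}
Let $J_\beta^*$ be the infimum over all schedules.

\subsection{Threshold Policy}
For $\theta>0$, the set of \emph{triggered} sensors in slot $k$ is
\begin{equation*}
S_k\triangleq\{m:\|C_mP_kC_m^T\|>\theta\}.
\end{equation*}
This is the type of trigger introduced in \cite{TD}. The \emph{threshold policy} $\pi_\theta$ takes an action that attains the minimum in (\ref{eq:q}) for $S=S_k$. On the collision channel, it stays idle if $S_k=\emptyset$, and otherwise polls a triggered sensor with the largest $\lambda_m$. There it needs only the ranking of the links. We write $J_\beta^{\rm th}\triangleq\inf_\theta J_\beta(\pi_\theta)$.

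\subsection{A Necessary Condition for Finite Cost}
For $v\in\mathbb{C}^n$, let $S(v)\triangleq\{m:C_mv\ne0\}$. Let $p$ be the least positive integer with the following property: if $\sigma,\sigma'$ are nonzero eigenvalues of $A$ and $\sigma/\sigma'$ is a root of unity, then $(\sigma/\sigma')^p=1$. Passing to $A^p$ accounts for the eigenvalue cycles of \cite{PS}. Define
\begin{equation}
\label{eq:kappa}
\kappa\triangleq\max_{\substack{u\in\mathbb{C}^n\setminus\{0\}\\A^pu=\mu u}}|\mu|^2\prod_{j=0}^{p-1}q\big(S(A^ju)\big).
\end{equation}
The expression being maximized takes only finitely many values.

\begin{theorem}
\label{thm:converse}
If $\kappa\ge1$, then every schedule has $\E[\tr P_k]\ge ck$ for all $k$.
\end{theorem}

\begin{proof}
Let $u$ attain the maximum in (\ref{eq:kappa}), scaled so that $U\triangleq{\rm Re}(uu^*)\le Q$. Split each $w_k$ into independent Gaussian parts $w_k'$ and $w_k''$, with covariances $U$ and $Q-U$. Then $w_k'$ lies in the span of ${\rm Re}\,u$ and ${\rm Im}\,u$. For $1\le s\le k$, define the event
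\begin{equation*}
H_{s,k}\triangleq\{G_j\cap S(A^{j-s}u)=\emptyset\text{ for }s\le j<k\}.
\end{equation*}
Fix a pattern. If $H_{s,k}$ holds, then $w_{s-1}'$ does not enter any measurement delivered before slot $k$. Its contribution to $x_k$ is therefore an independent summand of the estimation error. Hence
\begin{equation}
\label{eq:hidden}
\tr P_k\ge\sum_{s=1}^k\mathbf{1}_{H_{s,k}}|A^{k-s}u|^2.
\end{equation}
Every schedule satisfies $\Prob(G_j\cap S=\emptyset\mid\mathcal{F}_j)\ge q(S)$, and the sets $S(A^ju)$ have period $p$. So the term with $k-s=bp$ has expectation at least $\kappa^b|u|^2\ge|u|^2$. There are at least $k/p$ such terms.
\end{proof}

\section{Stability Properties of the Threshold Policy}
\label{sec:stab}
This section shows that $\kappa<1$ is also sufficient, and that $\pi_\theta$ is then stabilizing.

\emph{Preliminaries}: For a sequence $\bS=(S_0,\dots,S_{L-1})$ of arbitrary sets of sensors, define
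\begin{align*}
\mathcal{N}(\bS)&\triangleq\{v\in\mathbb{R}^n:C_mA^jv=0\ \ \forall j<L,\ m\notin S_j\},\\
\alpha(\bS)&\triangleq\max\{|A^Lv|:v\in\mathcal{N}(\bS),\ |v|\le1\}.
\end{align*}
Thus $\alpha(\bS)$ is the largest growth of a trajectory that, at each step $j$, is seen only by sensors in $S_j$. For $X\ge0$, let $\mathcal{B}(X)\triangleq\{X^{1/2}v:|v|\le1\}$. This ellipsoid has support function $v\mapsto(v^TXv)^{1/2}$.

\subsection{Growth of Noise-Free Trajectories}
The first lemma is a weak, elementary form of the known bounds on the zeros of non-degenerate linear recurrences, see \cite{Sch}.

\begin{lemma}
\label{lem:zeros}
Let $B$ be an invertible operator on a finite dimensional complex space, such that no ratio of two distinct eigenvalues is a root of unity. There is a function $z(b)=o(b)$ such that
\begin{equation*}
\#\{0\le t<b:B^tv\in W\}\le z(b)
\end{equation*}
for every subspace $W$ and every $v$ whose orbit $\{B^tv:t\ge0\}$ is not contained in $W$.
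\end{lemma}

\begin{proof}
Let $z_i(b)$ be the largest count over such pairs with $\dim W\le i$. If $BW=W$, one visit to $W$ would put the whole orbit in $W$, so the count is zero. In particular $z_0=0$.

Suppose $BW\ne W$, and let $s\ge1$. The map $\sigma\mapsto\sigma^s$ is injective on the spectrum of $B$ and has nonzero derivative there. By Hermite interpolation, $B$ is a polynomial in $B^s$. So $W$ is not invariant under $B^s$, and $W_s\triangleq W\cap B^{-s}W$ has smaller dimension than $W$. It does not contain the orbit either.

Fix $l\ge1$. A visit to $W$ that is followed by another within $l$ steps is a visit to some $W_s$ with $s\le l$. The remaining visits are more than $l$ steps apart. Therefore
\begin{equation*}
z_i(b)\le l\,z_{i-1}(b)+b/l+1.
\end{equation*}
Since $l$ is arbitrary, induction on $i$ gives $z_i(b)=o(b)$.
\end{proof}

\begin{lemma}
\label{lem:block}
If $\kappa<1$, there is an $L\ge1$ such that every sequence $\bS$ of length $L$ satisfies
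\begin{equation}
\label{eq:block}
\alpha(\bS)^2\prod_{j=0}^{L-1}q(S_j)\le\frac12.
\end{equation}
\end{lemma}

\begin{proof}
Let $B=A^p$, and let $\mathcal{R}\subseteq\mathbb{C}^n$ be the range of $B^n$. By the choice of $p$, Lemma \ref{lem:zeros} applies to $B$ on $\mathcal{R}$. Take $L=p(n+b)$, with $b$ to be chosen.

Let $v\in\mathcal{N}(\bS)$ with $|v|\le1$, and put $v'=B^nv$. We may assume $v'\ne0$, since otherwise $A^Lv=0$. The complex span of the orbit of $v'$ is invariant under $B$. In this span, choose an eigenvector $u$ of $B$ whose eigenvalue $\mu$ has the largest modulus. Then $\mu\ne0$, and the Jordan form of $B$ gives
\begin{equation}
\label{eq:growth}
|A^Lv|=|B^bv'|\le c(b+1)^n|\mu|^b.
\end{equation}

Let $0\le j<p$ and $m\in S(A^ju)$. The orbit of $v'$ is not contained in $\mathcal{R}\cap\ker(C_mA^j)$, because its span contains $u$. By Lemma \ref{lem:zeros}, $C_mA^jB^tv'\ne0$ for all but $z(b)$ values of $t<b$. As $v\in\mathcal{N}(\bS)$, each such $t$ has $m\in S_{p(n+t)+j}$. So all but $\omega\triangleq Mp\,z(b)$ values of $t<b$ satisfy
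\begin{equation}
\label{eq:good}
S_{p(n+t)+j}\supseteq S(A^ju),\qquad j=0,\dots,p-1.
\end{equation}
For each of these $t$, the corresponding $p$ factors $q(\cdot)$ have product at most $\kappa/|\mu|^2$. All other factors are at most one. Keeping $b-\omega$ of these $t$, we get for large $b$
\begin{equation*}
|A^Lv|^2\prod_{j<L}q(S_j)\le c(b+1)^{2n}(1+\|B\|)^{2\omega}\kappa^{b-\omega}.
\end{equation*}
The right side does not depend on $v$ or $\bS$, and it tends to zero because $\omega=o(b)$.
\end{proof}

From now on, $L$ is fixed as in Lemma \ref{lem:block}.

\subsection{Sample Path Properties of the Error Covariance}
\begin{lemma}
\label{lem:ellipsoid}
Let $\theta\ge1$, and let $\bS$ be a sequence of $L$ sets. Suppose that for each $j<L$, its set with index $j$ contains every $m$ with $\|C_mP_{k+j}C_m^T\|>\theta$. Then
\begin{equation*}
\|P_{k+L}\|^{1/2}\le\alpha(\bS)\|P_k\|^{1/2}+c\sqrt\theta.
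\end{equation*}
\end{lemma}

\begin{proof}
Since $P_{i+1}\le f(P_i)$, comparing support functions gives $\mathcal{B}(P_{i+1})\subseteq A\mathcal{B}(P_i)+\mathcal{B}(Q)$. Choose $u_L\in\mathcal{B}(P_{k+L})$ with $|u_L|^2=\|P_{k+L}\|$. Going backwards, choose $u_j\in\mathcal{B}(P_{k+j})$ with $|u_{j+1}-Au_j|\le\|Q\|^{1/2}$. Then $|u_j-A^ju_0|\le c$ for $j\le L$.

Let $O$ stack the matrices $C_mA^j$ that occur in the definition of $\mathcal{N}(\bS)$, so that $\ker O=\mathcal{N}(\bS)$. For these pairs $(m,j)$, the hypothesis gives $|C_mu_j|\le\sqrt\theta$. Hence $|Ou_0|\le c\sqrt\theta$. There are only finitely many possible matrices $O$, so the orthogonal projection $v$ of $u_0$ onto $\ker O$ satisfies $|u_0-v|\le c\sqrt\theta$. Therefore
\begin{equation*}
|u_L|\le|A^Lv|+c\sqrt\theta\le\alpha(\bS)|u_0|+c\sqrt\theta,
\end{equation*}
and $|u_0|^2\le\|P_k\|$.
\end{proof}

Next consider a window of $T$ slots that starts at $k$. For $k'\ge k$, let $V_{k'}$ be the span of the rows of the matrices $C_lA^{i-k}$ with $k\le i<k'$ and $l\in G_i$.

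\begin{lemma}
\label{lem:window}
For each $T$ there is a $\theta(T)<\infty$, independent of $k$, $P_k$ and the pattern, with the following property. If $k\le k'\le j<k+T$ and the rows of $C_mA^{j-k}$ lie in $V_{k'}$, then
\begin{equation*}
\|C_mf^{j-k'}(P_{k'})C_m^T\|\le\theta(T).
\end{equation*}
\end{lemma}

\begin{proof}
Write $C_mA^{j-k}=\sum_{i,l}F_{i,l}C_lA^{i-k}$, with the sum over $k\le i<k'$ and $l\in G_i$. There are finitely many possibilities for $m$, $j-k$, $k'-k$ and the pattern inside the window. Fix one choice of the matrices $F_{i,l}$ for each.

In the difference $C_mx_j-\sum_{i,l}F_{i,l}y_{l,i}$, the state $x_k$ cancels. What remains is one of finitely many linear combinations of the noises inside the window, so its covariance is bounded by some $\theta(T)I$. The matrix $C_mf^{j-k'}(P_{k'})C_m^T$ is the error covariance of the best estimate of $C_mx_j$ from the deliveries before slot $k'$, so it is no larger.
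\end{proof}

Call slot $j$ a \emph{hit} if $G_j\cap S_j\ne\emptyset$, where $S_j$ is the triggered set. Let $\theta\ge\theta(T)$. Taking $k'=j$ in Lemma \ref{lem:window} shows that each hit gives $\dim V_{j+1}>\dim V_j$. Consequently,
\begin{equation}
\label{eq:hits}
\text{any $T$ consecutive slots contain at most $n$ hits.}
\end{equation}
This holds however large the covariance is at the start of the window.

\subsection{The Stability Region}
\begin{theorem}
\label{thm:stable}
If $\kappa<1$, there are $T$ and $\theta_0\ge1$ such that, for all $\theta\ge\theta_0$ and all $k$, the policy $\pi_\theta$ satisfies
\begin{equation}
\label{eq:drift}
\E\big[\|P_{k+T}\|\,\big|\,\mathcal{F}_k\big]\le\tfrac12\|P_k\|+c\theta,
\end{equation}
and hence $\sup_k\E[\tr P_k]\le c\theta$. Thus a schedule with $D(\pi)<\infty$ exists if and only if $\kappa<1$.
\end{theorem}

\begin{proof}
Let $\bar\alpha=\max\{1,\|A^L\|\}$, and choose $b>n$ with
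\begin{equation}
\label{eq:b}
\bar\alpha^{2n}\binom bn2^{n-b}\le\frac14.
\end{equation}
Put $T=bL$ and $\theta_0=\max\{1,\theta(T)\}$. Divide the slots $k,\dots,k+T-1$ into $b$ blocks of length $L$. For $0\le i<b$, let $\alpha_i\le\bar\alpha$ be the value of $\alpha$ on the triggered sets of block $i$. Let $\chi_i$ be the indicator that block $i$ contains no hit. Iterating Lemma \ref{lem:ellipsoid} and squaring gives
\begin{equation}
\label{eq:iter}
\|P_{k+T}\|\le2\|P_k\|\prod_{i<b}\alpha_i^2+c\theta.
\end{equation}

Define $\Lambda_j=\mathbf{1}\{G_j\cap S_j=\emptyset\}/q(S_j)$, with $\Lambda_j=0$ if $q(S_j)=0$. Under $\pi_\theta$, slot $j$ fails to be a hit with conditional probability exactly $q(S_j)$. So $\E[\Lambda_j\mid\mathcal{F}_j]\le1$, and a slot with $q(S_j)=0$ is almost surely a hit. By (\ref{eq:block}), almost surely $\alpha_i^2\chi_i\le\frac12\prod_j\Lambda_j$, with the product taken over block $i$. Hence
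\begin{equation}
\label{eq:quiet}
\E[\alpha_i^2\chi_i\mid\mathcal{F}_{k+iL}]\le\tfrac12.
\end{equation}

By (\ref{eq:hits}), some set $I$ of $n$ blocks contains all the hits. Therefore
\begin{equation*}
\prod_{i<b}\alpha_i^2\le\bar\alpha^{2n}\sum_{I:\,|I|=n}\ \prod_{i\notin I}\alpha_i^2\chi_i.
\end{equation*}
By successive conditioning with (\ref{eq:quiet}), and by (\ref{eq:b}), the right side has expectation at most $1/4$ given $\mathcal{F}_k$. With (\ref{eq:iter}), this proves (\ref{eq:drift}).

Iterating (\ref{eq:drift}) from each of the first $T$ slots gives the uniform bound. The last assertion follows from Theorem \ref{thm:converse}.
\end{proof}

\subsection{Collision Channel}
For almost every $A$ we have $p=1$. The condition then takes a simple form, which allows repeated eigenvalues and Jordan blocks.

\begin{corollary}
\label{cor:flag}
Consider the collision channel with $p=1$. Number the sensors so that $\lambda_1\ge\dots\ge\lambda_M$, and put $\lambda_{M+1}=0$. Let $\mathcal{U}_i$ be the unobservable subspace of sensors $1,\dots,i$ taken together, with $\mathcal{U}_0=\mathbb{R}^n$. Finite average error is achievable if and only if
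\begin{equation*}
(1-\lambda_i)\,\rho(A|_{\mathcal{U}_{i-1}})^2<1,\qquad i=1,\dots,M+1,
\end{equation*}
where the spectral radius on the zero subspace is zero.
\end{corollary}

\begin{proof}
An eigenvector $u$ of $A$ lies in the complexification of $\mathcal{U}_{i-1}$ exactly when $S(u)$ contains none of $1,\dots,i-1$. In that case $q(S(u))\ge1-\lambda_i$, with equality for the largest such $i$. So $\kappa$ is the largest of the left sides.
\end{proof}

For one sensor and any $p$, (\ref{eq:kappa}) becomes $\kappa=\max_u|\mu|^2(1-\lambda_1)^{l(u)}$, where $l(u)$ counts the $j<p$ with $C_1A^ju\ne0$. This recovers the critical loss probability of \cite{PS}.

\begin{example}
Let $A=aI_M$ with $a>1$ and $M\ge2$, let $Q=I$, and let sensor $m$ measure coordinate $m$. If all $\lambda_m=\lambda$, then $\pi_\theta$ is stabilizing for large $\theta$ when $a^2(1-\lambda)<1$. A deterministic offline schedule polls some sensor at most $k/M$ times in slots $1,\dots,k$. Hence $\E[\tr P_{k+1}]\ge a^{2k}(1-\lambda)^{k/M}$, and every such schedule fails when $a^{2M}(1-\lambda)>1$.

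The same system shows that $\theta$ cannot be arbitrary. If $\theta<1$ and one link is strictly the best, that sensor is polled in every slot $k\ge1$, and the error diverges.
\end{example}

\section{Performance of the Threshold Policy}
\label{sec:perf}
In this section the channel is the collision channel, and $\kappa<1$. Define
\begin{equation*}
h\triangleq\sum_{|\sigma|>1}\log|\sigma|,
\end{equation*}
where the sum runs over the eigenvalues of $A$ with multiplicity. Let $d$ be the size of the largest complex Jordan block with $|\sigma|=1$, and let $d=0$ if there is none. The mean energy per delivered packet of sensor $m$ is $e_m\triangleq E_m/\lambda_m$. Since $\Prob(m\in G_k\mid\mathcal{F}_k)=\lambda_m\nu_{m,k}$, charging $e_m$ per delivery leaves $\mathcal{E}(\pi)$ unchanged. Put
\begin{equation*}
\overline e\triangleq\max_me_m,\qquad\underline e\triangleq\min_m\frac{e_m}{n_m}.
\end{equation*}
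Then $\overline e=\underline e$ exactly when all measurements are scalar and all $e_m$ are equal.

\subsection{Error at a Given Energy}
The following three lemmas are proved in the Appendix. The first uses a determinant argument of the kind familiar from data rate theorems \cite{NE}.

\begin{lemma}
\label{lem:lower}
For all sufficiently small $r>0$, every schedule with $\mathcal{E}(\pi)\le r$ satisfies $D(\pi)\ge cr\exp(2h\underline e/r)$ if $h>0$, and $D(\pi)\ge cr^{1-2d}$ if $d\ge1$.
\end{lemma}

The second says that $\pi_\theta$ needs few packets, because each of them is highly informative.

\begin{lemma}
\label{lem:count}
There is a constant $c_0$ such that, on every sample path of $\pi_\theta$, the number $N$ of deliveries before slot $K$ satisfies the following.
\\(i) If $d=0$, then $N\log(\theta/c_0)\le2hK+c_0$.
\\(ii) If $d\ge1$, then for every integer $b\ge1$,
\begin{equation*}
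N\log\frac{\theta}{c_0b^{2d-1}}\le\Big(2h+\frac{c_0}b\Big)K+c_0.
\end{equation*}
\end{lemma}

The third improves the bound $D(\pi_\theta)\le c\theta$ when no eigenvalue lies on the unit circle.

\begin{lemma}
\label{lem:refined}
If $d=0$ and $\theta\ge\theta_0$, then $D(\pi_\theta)\le c+c\theta\,\mathcal{E}(\pi_\theta)$.
\end{lemma}

\begin{theorem}
\label{thm:tradeoff}
Consider the collision channel with $\kappa<1$ and $\rho(A)\ge1$. For every sufficiently small $r>0$, there is a $\theta$ such that
\begin{equation}
\label{eq:upper}
\mathcal{E}(\pi_\theta)\le r,\qquad D(\pi_\theta)\le c\,r^{1-2d}\exp(2h\overline e/r).
\end{equation}
This policy is within a constant factor, independent of $r$, of the least error among all schedules with $\mathcal{E}(\pi)\le r$ in each of the following cases.
\\(i) $d=0$ and $\overline e=\underline e$. The least error is then of order $r\exp(2h\overline e/r)$.
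\\(ii) $\rho(A)=1$. The least error is then of order $r^{1-2d}$.
\end{theorem}

\begin{proof}
If $d=0$, then $h>0$, and we take $\theta=c_0\exp(2h\overline e/r)$. If $d\ge1$, we take $b=\lceil1/r\rceil$ and
\begin{equation*}
\theta=c_0b^{2d-1}\exp\big((2h+c_0r)\overline e/r\big).
\end{equation*}
In both cases $\theta\ge\theta_0$ for small $r$. By Lemma \ref{lem:count}, the long-run delivery rate is at most $r/\overline e$, so $\mathcal{E}(\pi_\theta)\le r$. The error bound follows from Lemma \ref{lem:refined} if $d=0$, and from Theorem \ref{thm:stable} if $d\ge1$. Lemma \ref{lem:lower} gives the matching lower bounds in (i) and (ii).
\end{proof}

\subsection{Infinite Horizon Costs}
\begin{theorem}
\label{thm:cost}
Consider the collision channel with $\kappa<1$.
\\(i) $J_\beta^{\rm th}\le cJ_\beta^*$ for all $\beta\in(0,1)$.
\\(ii) If $\rho(A)>1$, then as $\beta\to0$,
\begin{equation*}
\frac{2h\underline e-o(1)}{\log(1/\beta)}\le J_\beta^*\le J_\beta^{\rm th}\le\frac{2h\overline e+o(1)}{\log(1/\beta)}.
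\end{equation*}
In particular, $J_\beta^{\rm th}/J_\beta^*\to1$ if also $\overline e=\underline e$.
\end{theorem}

\begin{proof}
Every schedule satisfies
\begin{equation*}
\max\{\beta D,(1-\beta)\mathcal{E}\}\le J_\beta\le\beta D+(1-\beta)\mathcal{E}.
\end{equation*}

(ii) Write $\ell=\log(1/\beta)$, and fix $\delta\in(0,1)$. For $r=(1+\delta)2h\overline e/\ell$, the policy in (\ref{eq:upper}) has
\begin{equation*}
\beta D\le cr^{1-2d}\beta^{\delta/(1+\delta)}=o(1/\ell).
\end{equation*}
Thus $J_\beta^{\rm th}\le r+o(1/\ell)$. Now take $r=(1-\delta)2h\underline e/\ell$. By Lemma \ref{lem:lower}, any schedule has either $\mathcal{E}>r$, or $\beta D\ge cr\beta^{-\delta/(1-\delta)}$. The last expression tends to infinity, so $J_\beta^*\ge(1-\beta)r$ for small $\beta$. Finally, let $\delta\to0$.

(i) For $\beta\ge\beta_0>0$, we have $J_\beta^*\ge\beta_0\tr Q$ and $J_\beta^{\rm th}\le c\theta_0+\max_mE_m$. So only small $\beta$ needs attention.

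If $\rho(A)>1$, part (ii) applies. If $\rho(A)=1$, using (\ref{eq:upper}) and Lemma \ref{lem:lower} with $r=\beta^{1/(2d)}$ shows that both costs are of order $\beta^{1/(2d)}$. If $\rho(A)<1$, then $P_k\le f^k(P_0)$ is bounded. A large threshold is then never crossed, so $J_\beta^{\rm th}\le c\beta$, while $J_\beta^*\ge\beta\tr Q$.
\end{proof}

\begin{example}
The system used in \cite[Example V.4]{LDQ} to show that variance thresholds can be suboptimal has one sensor, with
\begin{equation*}
A=\begin{bmatrix}1.1&0.2\\0.2&0.8\end{bmatrix},\qquad C_1=\begin{bmatrix}1&-0.9\end{bmatrix}.
\end{equation*}
Its eigenvalues are $1.2$ and $0.7$, and $\kappa=1.44(1-\lambda_1)$. The optimal cost is therefore finite exactly when $\lambda_1>11/36$. Throughout this range Theorem \ref{thm:tradeoff}(i) applies, and both $J_\beta^*$ and $J_\beta^{\rm th}$ are asymptotic to $2e_1\log(1.2)/\log(1/\beta)$.
\end{example}

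\begin{remark}
The ratio $\overline e/\underline e$ in Theorem \ref{thm:cost}(ii) can be attained. Take an unstable scalar process and two identical scalar sensors, each stabilizing on its own, with $\lambda_1>\lambda_2$ and $e_1>e_2$. Then $\pi_\theta$ uses only sensor 1. Applying the theorem to each sensor alone gives $J_\beta^{\rm th}/J_\beta^*\to e_1/e_2$.
\end{remark}

\section{Transmitting State Estimates or Measurements}
\label{sec:est}
The results above quantify the comparison made in \cite[Sec.~V-D]{LDQ}. When $p=1$, local processing does not enlarge the stability region.

\begin{corollary}
Let $p=1$ and $\kappa\ge1$. Suppose that the packet of sensor $m$ in slot $k$ is any function of $y_{m,0},\dots,y_{m,k}$, and that the schedule is independent of $x_0$ and the noises. Then the mean square prediction error of every estimator tends to infinity.
\end{corollary}

\begin{proof}
In the proof of Theorem \ref{thm:converse}, $u$ is now an eigenvector of $A$. So no measurement of a sensor outside $S(u)$ involves any $w_j'$. On $H_{s,k}$, every packet delivered from $S(u)$ before slot $k$ was sent before slot $s$, and so does not involve $w_{s-1}'$. Hence (\ref{eq:hidden}) still holds, with the mean square error given the pattern on the left side. The rest of the proof is unchanged.
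\end{proof}

\begin{example}
The assumption $p=1$ is needed. Let $A=\left[\begin{smallmatrix}0&a\\a&0\end{smallmatrix}\right]$ with $a>1$. On a collision channel, let sensor $m\in\{1,2\}$ measure coordinate $m$, with $1>\lambda_1>\lambda_2$. Then $p=2$, the maximum in (\ref{eq:kappa}) is attained at a coordinate vector, and $\kappa=a^4(1-\lambda_1)(1-\lambda_2)$. With local estimates, the weaker condition $a^2(1-\lambda_1)<1$ suffices \cite{XH}.
\end{example}

\begin{remark}
Local estimates can save energy even when $p=1$. Consider one scalar sensor, with $\rho(A)>1$ and $\kappa<1$. By \cite[Sec.~IV-C]{LDQ}, the optimal policy for steady state local estimates waits a fixed number $t$ of slots after each delivery. The formulas given there yield energy $E_1/(\lambda_1t+1)$ and error $\rho(A)^{2t+o(t)}$. Its cost is therefore asymptotic to $2e_1\log\rho(A)/\log(1/\beta)$. By Theorem \ref{thm:cost}, sending raw measurements multiplies the optimal cost by $h/\log\rho(A)$ in the limit $\beta\to0$.
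\end{remark}

\section{Markovian Packet Drops}
\label{sec:markov}
Now let the channel have a state $\xi_k$ that is known when $a_k$ is chosen. Given $\mathcal{F}_k$, the law of $(G_k,\xi_{k+1})$ depends only on $(\xi_k,a_k)$. We assume that $(\xi_k)$ is a finite irreducible Markov chain whose transition probabilities do not depend on the actions. For instance, $\xi_k$ may list the previous states of Gilbert--Elliott links, as in \cite[Sec.~VII]{LDQ}.

For nonnegative functions $\varphi$ of the channel state, define
\begin{equation*}
(\mathcal{T}_S\varphi)(\xi)\triangleq\min_a\E\big[\mathbf{1}\{G_k\cap S=\emptyset\}\varphi(\xi_{k+1})\,\big|\,\xi,a\big].
\end{equation*}
For a sequence $\bS=(S_0,\dots,S_{l-1})$, put
\begin{equation*}
q(\bS;\xi)\triangleq(\mathcal{T}_{S_0}\cdots\mathcal{T}_{S_{l-1}}1)(\xi),\quad q(\bS)\triangleq\max_\xi q(\bS;\xi).
\end{equation*}
By dynamic programming, $q(\bS;\xi)$ is the least probability, starting from $\xi$, that for every $j<l$ nothing is received from $S_j$ at step $j$. A related minimization over sequences of channel choices appears in \cite{Liu}.

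The operators $\mathcal{T}_S$ are monotone and positively homogeneous. Hence $q(\bS)$ is submultiplicative under concatenation. It is also at most one, and it does not increase when the sets are enlarged. With $\bS_l(u)\triangleq(S(u),\dots,S(A^{l-1}u))$, define
\begin{equation*}
\kappa_{\rm M}\triangleq\max_{\substack{u\in\mathbb{C}^n\setminus\{0\}\\A^pu=\mu u}}|\mu|^2\inf_{b\ge1}q\big(\bS_{bp}(u)\big)^{1/b}.
\end{equation*}

The \emph{threshold policy with lookahead $L$} works in blocks. At each multiple $k$ of $L$, it computes the sets
\begin{equation*}
\hat S_{k+j}\triangleq\{m:\|C_mf^j(P_k)C_m^T\|>\theta\},\qquad0\le j<L.
\end{equation*}
During the block, it takes the minimizing actions of the dynamic program for this sequence of sets.

\begin{theorem}
\label{thm:markov}
If $\kappa_{\rm M}\ge1$, every schedule has $D(\pi)=\infty$. If $\kappa_{\rm M}<1$, there are $L$ and $\theta_0$ such that the threshold policy with lookahead $L$ has $\sup_k\E[\tr P_k]\le c\theta$ for all $\theta\ge\theta_0$.
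\end{theorem}

\begin{proof}
Suppose $\kappa_{\rm M}\ge1$, and let $u$ attain the maximum, scaled as in Theorem \ref{thm:converse}. For each $b\ge1$ there is a state $\xi^{(b)}$ with $|\mu|^{2b}q(\bS_{bp}(u);\xi^{(b)})\ge1$. By (\ref{eq:hidden}),
\begin{equation*}
\E[\tr P_k]\ge|u|^2\sum_{1\le b<k/p}\Prob(\xi_{k-bp}=\xi^{(b)}).
\end{equation*}
For each fixed $b$, the average of the summand over $k$ tends to a stationary probability of the chain. These probabilities have a positive minimum, so $D(\pi)=\infty$.

Suppose $\kappa_{\rm M}<1$. For $\mu\ne0$, the sequence $\bS_{bp}(u)$ consists of $b$ copies of $\bS_p(u)$. By Fekete's lemma, the infimum over $b$ is then a limit. There are finitely many pairs $(\mu,\bS_p(u))$, so one integer $b_0$ gives
\begin{equation*}
|\mu|^{2b_0}q(\bS_{b_0p}(u))\le1/2
\end{equation*}
for all $u$. In the proof of Lemma \ref{lem:block}, take $b$ to be a multiple of $b_0$, and split the values $t<b$ into consecutive groups of $b_0$. In all but $\omega=o(b)$ groups, (\ref{eq:good}) holds for every $t$. By (\ref{eq:growth}) and submultiplicativity,
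\begin{equation*}
\alpha(\bS)^2q(\bS)\le c(b+1)^{2n}(1+\|A^p\|)^{2b_0\omega}\,2^{\omega-b/b_0}
\end{equation*}
for large $b$ and every $\bS$ of length $L=p(n+b)$. Fix $b$ so that the right side is at most $1/2$.

Now follow the proof of Theorem \ref{thm:stable} for windows that start at multiples of $L$, defining $\alpha_i$ and hits through the sets $\hat S_j$. Its three ingredients remain valid. First, Lemma \ref{lem:ellipsoid} applies because $P_{k+j}\le f^j(P_k)$. Second, $\alpha_i$ is known at the start of block $i$, and the block has no hit with conditional probability at most $q(\hat\bS)$, where $\hat\bS$ is its sequence of sets. This gives (\ref{eq:quiet}). Third, Lemma \ref{lem:window}, with $k'$ the first slot of a block, shows that $\dim V$ increases across every block that contains a hit. So at most $n$ blocks contain hits.

Thus (\ref{eq:drift}) holds at multiples of $L$. The bound $P_{k+1}\le f(P_k)$ covers the slots in between.
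\end{proof}

\section{Conclusion}
We have determined when raw measurements of a vector process can be scheduled over a shared lossy channel with bounded expected error. On memoryless channels, variance based triggering with one large threshold attains the whole region. On the collision channel its cost is order-optimal, and it is asymptotically optimal when $\rho(A)>1$ and $\overline e=\underline e$. The constants and the threshold $\theta_0$ depend on the system, and we have not tried to make them small. Two questions remain open. One is the exact leading constant of $J_\beta^*$ when $\overline e>\underline e$. The other is the power of $r$ in the least error when $h>0$ and $d\ge1$.

\appendix

\subsection{Proof of Lemma \ref{lem:lower}}
We may assume $D\triangleq D(\pi)<\infty$. Let $\delta_k=n_m$ if sensor $m$ delivers in slot $k$, and $\delta_k=0$ if nothing is delivered. Put
\begin{equation*}
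r_K=\frac1K\sum_{k<K}\E[\delta_k],\qquad D_K=\frac1K\sum_{k<K}\E[\tr P_k].
\end{equation*}
Since $e_m\ge n_m\underline e$, we have $\limsup_Kr_K\le r/\underline e$.

\emph{Case $h>0$.} Let the orthonormal columns of $W$ span the real invariant subspace belonging to the eigenvalues with $|\sigma|>1$. Then $AW=WA_u$, with $\log|\det A_u|=h$. Choose $Y_1=cI$ with $WY_1W^T\le Q$, and define
\begin{equation*}
Y_{k+1}=A_u\Big(Y_k^{-1}+\sum_{m\in G_k}W^TC_m^TR_m^{-1}C_mW\Big)^{-1}A_u^T.
\end{equation*}
The matrix inversion lemma gives
\begin{equation*}
WY_{k+1}W^T=g_{G_k}(WY_kW^T)-Q.
\end{equation*}
By monotonicity, $WY_kW^T\le P_k$ for all $k\ge1$.

Each slot multiplies $\det Y_k$ by $\exp(2h)$. A delivery from sensor $m$ also divides it by
\begin{equation*}
\det(I+R_m^{-1}C_mWY_kW^TC_m^T)\le(1+c\tr P_k)^{n_m}.
\end{equation*}
Moreover, $\log\det Y_K\le n\log(1+\tr P_K)$. Therefore
\begin{equation*}
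\begin{split}
2h(K-1)\le{}&c+n\log(1+\tr P_K)\\
&+\sum_{k<K}\delta_k\log(1+c\tr P_k).
\end{split}
\end{equation*}
Take expectations and divide by $K$. Since $D<\infty$, we have $\E[\tr P_K]=O(K)$, so the first two terms contribute $o(1)$. Jensen's inequality, with the bounded weights $\delta_k$, then gives
\begin{equation*}
2h\le r_K\log(1+cD_K/r_K)+o(1).
\end{equation*}
The first term on the right, taken to be zero at $r_K=0$, is continuous and nondecreasing in both $r_K$ and $D_K$. Hence
\begin{equation*}
2h\le(r/\underline e)\log(1+c\underline eD/r).
\end{equation*}
So $D\ge cr(\exp(2h\underline e/r)-1)$, which gives the claim for small $r$.

\emph{Case $d\ge1$.} Here $\|A^i\|\ge ci^{d-1}$ for $i\ge1$. As $Q>0$, it follows that $\tr f^j(0)\ge cj^{2d-1}$. If nothing is delivered in slots $k-j,\dots,k-1$, then $P_k\ge f^j(0)$. Each delivery violates this condition for at most $j$ values of $k$. Hence
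\begin{equation*}
D\ge(1-jr/\underline e)\tr f^j(0).
\end{equation*}
Taking $j=\lfloor\underline e/(2r)\rfloor$ completes the proof.

\subsection{Proof of Lemma \ref{lem:count}}
Fix a pattern produced by $\pi_\theta$, with deliveries from sensors $m_1,\dots,m_N$ in slots $t_1<\dots<t_N<K$. Each of these sensors was triggered. So there are unit vectors $\phi_i$ such that $\psi_i\triangleq C_{m_i}^T\phi_i$ satisfies $\psi_i^TP_{t_i}\psi_i>\theta$. The $\psi_i$ are deterministic and uniformly bounded. Let $s$ be the Gaussian vector with entries $s_i=\psi_i^Tx_{t_i}$.

Put $\eta_0=\max\{1,\max_m\|R_m\|\}$. Let $\eta=\eta_0$ if $d=0$, and $\eta=\eta_0b^{2d-1}$ if $d\ge1$. By adding independent noise to $\phi_i^Ty_{m_i,t_i}$, we obtain $s_i$ in independent Gaussian noise of variance $\eta$. Given the earlier such variables, this variable has conditional variance at least $\theta$, since they carry no more information than the earlier deliveries. The determinant of a Gaussian covariance matrix is the product of the successive conditional variances. Hence
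\begin{equation}
\label{eq:det}
(\theta/\eta)^N\le\det\big(I+\Cov(s)/\eta\big).
\end{equation}

We bound the right side in real Jordan coordinates, in which $A={\rm diag}(A_u,A_c,A_s)$. The three parts have eigenvalues outside, on and inside the unit circle, respectively. Let
\begin{equation*}
\zeta=x_0^u+\sum_{j\ge0}A_u^{-j-1}w_j^u.
\end{equation*}
Then $x_t^u-A_u^t\zeta=-\sum_{j\ge t}A_u^{t-j-1}w_j^u$. This vector and $x_t^s$ have covariances that are bounded in $t$. Accordingly, write $s=s^{(1)}+s^{(2)}+s^{(3)}$. Here $s^{(1)}$ comes from $A_u^t\zeta$, $s^{(2)}$ from the two bounded parts, and $s^{(3)}$ from $x_t^c$.

We have $\Cov(s)\le3\sum_l\Cov(s^{(l)})$. Also, $\det(I+X+Y)\le\det(I+X)\det(I+Y)$ for $X,Y\ge0$. So the right side of (\ref{eq:det}) is at most $\Phi_1\Phi_2\Phi_3$, where
\begin{equation*}
\Phi_l\triangleq\det\big(I+3\Cov(s^{(l)})/\eta\big).
\end{equation*}

\emph{The factor $\Phi_1$.} Write $s^{(1)}=H\zeta$. Since the $t_i$ are distinct and $\sum_{j\ge1}\|A_u^{-j}\|^2<\infty$,
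\begin{equation*}
I+cH^TH\le c\sum_{t<K}(A_u^t)^TA_u^t\le c(A_u^K)^TA_u^K.
\end{equation*}
Hence
\begin{equation*}
\Phi_1\le\det(I+cHH^T)=\det(I+cH^TH)\le c\exp(2hK).
\end{equation*}

\emph{The factor $\Phi_2$.} The entries of $s^{(2)}$ have bounded variances, so Hadamard's inequality gives $\Phi_2\le c^N$.

\emph{The factor $\Phi_3$.} If $d=0$, then $\Phi_3=1$, and (i) follows. Let $d\ge1$. Each real Jordan block of $A_c$ has $d'\le d$ levels, each of dimension one or two. The block is the sum of an orthogonal matrix that preserves the levels and a shift from level $i+1$ to level $i$. Let the diagonal matrix $\Delta$ multiply level $i$ of this block by $b^{d'-i+1/2}$. Then
\begin{equation*}
\|\Delta^{-1}A_c\Delta\|\le1+\tfrac1b,\quad\|\Delta^{-1}\|^2\le\tfrac1b,\quad\|\Delta\|^2\le\eta.
\end{equation*}
Put $\tilde x_t=\Delta^{-1}x_t^c$. Over at most $b$ steps, this process has a bounded transition matrix and bounded accumulated noise. So for $0\le j\le b$, one can predict $\tilde x_{t+j}$ from $\tilde x_t$ plus standard Gaussian noise with error covariance at most $cI$, uniformly in $b$.

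The number $\Phi_3$ is the covariance determinant of the vector $\sqrt{3/\eta}\,s^{(3)}$ plus independent standard noise. Append to this vector the coordinates of the checkpoints $\tilde x_0,\tilde x_b,\tilde x_{2b},\dots$ before time $K$, each with its own independent standard noise. This cannot decrease the determinant, because the Schur complement of the appended part is at least $I$.

Now order all coordinates by time, with checkpoints first in case of a tie. The first checkpoint has bounded covariance. Every later coordinate can be predicted from the latest preceding noisy checkpoint with bounded error variance. For the entries of $\sqrt{3/\eta}\,s^{(3)}$, this uses $\|\Delta\|^2\le\eta$. All successive conditional variances are therefore bounded, and
\begin{equation*}
\Phi_3\le c^{N+K/b+1}.
\end{equation*}
Substituting the three bounds into (\ref{eq:det}) and taking logarithms gives (ii).

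\subsection{Proof of Lemma \ref{lem:refined}}
Use (\ref{eq:drift}) when $\|P_k\|\ge\theta$, and the bound $\|P_{k+T}\|\le c\|P_k\|+c$ otherwise. This gives
\begin{equation*}
\E\|P_{k+T}\|\le\tfrac12\E\|P_k\|+c\,\E\min\{\|P_k\|,\theta\}+c.
\end{equation*}
Since $\E\|P_k\|$ is bounded in $k$, averaging yields
\begin{equation}
\label{eq:trunc}
D(\pi_\theta)\le c+c\limsup_{K\to\infty}\frac1K\sum_{k<K}\E\min\{\|P_k\|,\theta\}.
\end{equation}

Fix $K$. For $k<K$, let $\tau_k$ be the number of consecutive idle slots starting at $k$, truncated at $K-k$. We claim that there is a $\varrho\in(0,1)$, depending only on $A$, such that
\begin{equation}
\label{eq:decay}
\min\{\|P_k\|,\theta\}\le c+c\theta\varrho^{\tau_k}.
\end{equation}
This is immediate if $\tau_k<n$. Otherwise write $\tau=\tau_k$, and let $v\in\mathcal{B}(P_k)$. During idle slots, the covariance evolves by $f$ and no sensor is triggered. So for all $j<\tau$ and all $m$, we have $A^jv\in\mathcal{B}(P_{k+j})$ and $|C_mA^jv|\le\sqrt\theta$.

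Split $v=v^u+v^s$ along the unstable and stable subspaces. Since $P_k\le\Cov(x_k)$, and the stable part of $x_k$ has bounded covariance, $|v^s|\le c$. Thus $|C_mA^jv^u|\le c\sqrt\theta$ for $j<\tau$.

The unstable subspace is observable from the sensors taken together, because an eigenvector with $|\sigma|>1$ and $S(u)=\emptyset$ would give $\kappa>1$. Using $j=\tau-n,\dots,\tau-1$, we obtain $|A^{\tau-n}v^u|\le c\sqrt\theta$. The inverse powers of $A$ on this subspace decay geometrically, so $|v^u|^2\le c\theta\varrho^\tau$. This proves (\ref{eq:decay}).

Each $k+\tau_k$ is either $K$ or a slot in which a sensor is polled. Therefore
\begin{equation*}
\sum_{k<K}\varrho^{\tau_k}\le\frac1{1-\varrho}\Big(1+\sum_{k<K}\sum_m\nu_{m,k}\Big).
\end{equation*}
Each poll costs at least $\min_mE_m$. Substituting (\ref{eq:decay}) into (\ref{eq:trunc}) now gives $D(\pi_\theta)\le c+c\theta\,\mathcal{E}(\pi_\theta)$.

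\begin{thebibliography}{14}

\bibitem{TD}
S.~Trimpe and R.~D'Andrea, ``Event-based state estimation with variance-based triggering,'' \emph{IEEE Trans. Autom. Control}, vol.~59, no.~12, pp.~3266--3281, 2014.

\bibitem{LDQ}
A.~S. Leong, S.~Dey, and D.~E. Quevedo, ``Sensor scheduling in variance based event triggered estimation with packet drops,'' arXiv:1511.04792, 2015.

\bibitem{DS}
C.~R. Dance and T.~Silander, ``Optimal policies for observing time series and related restless bandit problems,'' \emph{J. Mach. Learn. Res.}, vol.~20, 2019. arXiv:1703.10010.

\bibitem{JS}
S.~T. Jawaid and S.~L. Smith, ``A complete algorithm for the infinite horizon sensor scheduling problem,'' in \emph{Proc. American Contr. Conf.}, 2014.

\bibitem{Sin}
B.~Sinopoli, L.~Schenato, M.~Franceschetti, K.~Poolla, M.~I. Jordan, and S.~S. Sastry, ``Kalman filtering with intermittent observations,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~9, pp.~1453--1464, 2004.

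\bibitem{MS}
Y.~Mo and B.~Sinopoli, ``Towards finding the critical value for Kalman filtering with intermittent observations,'' arXiv:1005.2442, 2010.

\bibitem{PS}
S.~Y. Park and A.~Sahai, ``Intermittent Kalman filtering: Eigenvalue cycles and nonuniform sampling,'' arXiv:1308.6107, 2013.

\bibitem{Mar}
D.~Marelli, T.~Sui, E.~Rohr, and M.~Fu, ``Stability of Kalman filtering with a random measurement equation: Application to sensor scheduling with intermittent observations,'' arXiv:1806.08098, 2018.

\bibitem{HCA}
H.~Hmedi, J.~Carroll, and A.~Arapostathis, ``Optimal sensor scheduling under intermittent observations subject to network dynamics,'' arXiv:1912.07107, 2019.

\bibitem{GMB}
V.~Gupta, N.~C. Martins, and J.~S. Baras, ``Optimal output feedback control using two remote sensors over erasure channels,'' \emph{IEEE Trans. Autom. Control}, vol.~54, no.~7, pp.~1463--1476, 2009.

\bibitem{Liu}
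W.~Liu, D.~E. Quevedo, K.~H. Johansson, B.~Vucetic, and Y.~Li, ``Stability conditions for remote state estimation of multiple systems over multiple Markov fading channels,'' arXiv:2104.04181, 2021.

\bibitem{Sch}
W.~M. Schmidt, ``The zero multiplicity of linear recurrence sequences,'' \emph{Acta Math.}, vol.~182, pp.~243--282, 1999.

\bibitem{NE}
G.~N. Nair and R.~J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, vol.~43, no.~2, pp.~413--436, 2004.

\bibitem{XH}
Y.~Xu and J.~P. Hespanha, ``Estimation under uncontrolled and controlled communications in networked control systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2005, pp.~842--847.

\end{thebibliography}
\end{document}
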